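# Learning while Switching Actuators: The Optimal Regret for Every Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** An over-actuated system may have to pass control between subsets of its actuators on a prescribed schedule. For an unknown plant in the Linear Quadratic (LQ) setting, Chekan and Langbort bounded the regret of this task by $\tilde O(n_s\sqrt T)$, where $T$ is the horizon and $n_s$ is the number of switches. This paper determines the optimal regret, up to factors polynomial in the dimension and $\log T$, for every schedule with bounded optimal cost-to-go and near every plant with nonzero state matrix. The answer is an index $\lambda_*\le\sqrt T$ that compares how often the actuators are available with how much their optimal gains vary. A certainty-equivalent strategy with a self-terminating warm-up attains it without a dwell time. In the regret measure of Chekan and Langbort, the bound becomes $\tilde O(\lambda_*)+O(n_s)$, and neither term can be removed. Switching typically helps the learner: for almost every system with no more actuators than states, $n_s$ evenly spaced and sufficiently slow switches lower the cost of learning to $\tilde\Theta(\sqrt{T/n_s})$.

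**Index Terms.** Adaptive control, over-actuated system, regret lower bound, switched system.

## I. Introduction

Redundant actuators are rarely all available at once. A Time-Triggered Protocol (TTP) assigns them to communication slots in advance, Fault Tolerant Control (FTC) withdraws those that fail, and Moving Target Defense (MTD) rotates them to frustrate an attacker. If the plant is unknown, it must be learned while the active subset changes. Chekan and Langbort [1] formulated this problem in the LQ setting, mainly for a schedule given in advance. They carry information across switches by projecting a confidence ellipsoid, and under a minimum dwell time they obtain regret $\tilde O(\sqrt T)+\tilde O(n_s\sqrt T)$. This bound charges every switch as much as an entire learning problem, and it is no longer sublinear once $n_s$ reaches $\sqrt T$.

We show that the true dependence on the schedule is quite different. A fixed gain $K$ reveals only $A+BK$, which is why an unswitched learner must pay for exploration. Under switching, the optimal gain itself moves, and its movement excites the plant at no cost. We measure this effect by one number $\lambda_*\in[1,\sqrt T]$. We prove that regret $\tilde O(\lambda_*)$ is attainable against the optimal controller that knows the plant (Theorem 3), and that no policy does better locally (Theorem 4). For generic systems, $\lambda_*$ can be read off the schedule alone (Theorem 5). The main difficulty is that $\lambda_*$ depends on the unknown plant, and that estimation errors can both imitate and cancel the variation of the gains. We show that a warm-up of length about $\lambda_*$ is enough to rule out both effects.

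Other work on learning with switches uses different protocols. In [2] each mode has its own dynamics and the learner chooses when to switch. In [3] the learner selects the actuators, and in [4] the modes follow a Markov chain. For an imposed schedule of actuator subsets, we know of no bound better than that of [1].

Without switching, regret $\tilde O(\sqrt T)$ is achieved by optimism [5], [6] and by certainty equivalence [7], [8], and this rate is optimal [8]–[10]. Prior knowledge can make the regret logarithmic [9]. Liu [11] showed that in affine families of plants the local minimax regret is bounded, logarithmic or of order $\sqrt T$, and [12] treats singular input penalties. These results concern one mode. Here both matrices are fully unknown, and every exponent between $0$ and $1/2$ occurs.

Several of our ideas have precedents. That shifting between regulators can restore identifiability goes back to [13]. Basei et al. [14] obtain logarithmic regret in episodic LQ control by assuming that the time-varying optimal gain is exciting. In dynamic pricing, the dispersion of prices plays the role that the dispersion of gains plays here [15], [16]. A data-dependent warm-up and an abort rule appear in [9]. Our lower bound adapts the closed-loop-invisible perturbations of [8], [10], and our safeguard is in the spirit of [5], [17]. The index, the matching bounds and the formula for generic schedules are the contributions of this paper.

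Section II states the problem and Section III collects preliminaries. Section IV describes the strategy, and Section V gives its stability and regret guarantees together with the lower bounds. Section VI treats switches that are not announced, Section VII gives examples, and Section VIII concludes. The theorems are proved in Appendix I and the supporting results in Appendix II.

## II. Problem Statement

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_P^2=x^\top Px$. The symbols $\tilde O$ and $\tilde\Theta$ hide factors polynomial in the dimension and $\log T$.

Consider the system
$$x_{t+1}=\Theta_*z_t+\omega_{t+1},\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t, \tag{1}$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $z_t=(x_t;u_t)\in\mathbb R^d$ and $d=n+m$. The matrix $\Theta_*=(A_*\;B_*)$ is unknown, while $Q$ and $R$ are known.

A *mode* is a subset $i\subseteq\{1,\dots,m\}$, and $\Pi^i$ is the projection onto its coordinates. A schedule of modes $\sigma(0),\dots,\sigma(T-1)$ is given in advance. The input must satisfy $u_t=\Pi_tu_t$, where $\Pi_t=\Pi^{\sigma(t)}$. The maximal intervals $[\tau_k,\tau_{k+1})$ on which $\sigma$ is constant are the *epochs*, with $0=\tau_1<\dots<\tau_{n_s+1}=T$. As in [1], time $0$ counts as the first switch.

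Also as in [1], the learner may first run a warm-up with all actuators. It starts from the zero state and lasts for a stopping time $T_0$ chosen by the learner. The clock is then reset, but the state is not. If $\mathcal C^w$ is the sum of the warm-up costs, the total cost is
$$\mathcal C=\mathcal C^w+\sum_{t<T}c_t+x_T^\top Qx_T.$$

We rescale so that the noise has unit variance and the cost matrices dominate $I$.

**Assumption 1.** For a filtration $\mathcal F_t$ to which states and inputs are adapted, $\mathbb E[\omega_{t+1}|\mathcal F_t]=0$ and $\mathbb E[\omega_{t+1}\omega_{t+1}^\top|\mathcal F_t]=I$. Each component of $\omega_{t+1}$ is conditionally $\sigma_\omega$-sub-Gaussian.

For any $\Theta=(A\;B)$, define $P_t=P_t(\Theta)$ by $P_T=Q$ and
$$\|x\|_{P_t}^2=\min_{u=\Pi_tu}\big\{\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|_{P_{t+1}}^2\big\}. \tag{2}$$
The minimizer is $u=K_t(\Theta)x$, with $K_t=\Pi_tK_t\in\mathbb R^{m\times n}$.

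**Assumption 2.** There are known constants $\alpha,\vartheta\ge1$ and $p\ge2$ such that:

1. $I\preceq Q,R\preceq\alpha I$ and $\|\Theta_*\|\le\vartheta$.
2. A gain $K^w$ is known such that, with $L^w=A_*+B_*K^w$, some $0\preceq P^w\preceq pI$ satisfies $Q+K^{w\top}RK^w+L^{w\top}P^wL^w\preceq P^w$.
3. $P_t(\Theta_*)\preceq pI$ for all $t$.

Throughout, $c$ and $C$ denote positive constants that depend only on $\alpha,\vartheta,p,\sigma_\omega$ and may change from line to line.

The strongly stabilizing gain assumed in [1] satisfies item 2. Item 3 asks only that a controller who knows the plant have bounded cost-to-go. It permits a switch at every step, and it permits modes that are not stabilizable, such as alternating single actuators with $A_*=2I_2$ and $B_*=I_2$. The setting of [1] falls under the following stronger condition.

**Condition D.** Each mode $i$ in use is stabilizable, and its algebraic Riccati solution satisfies $P^i\preceq\nu I$. Every epoch but the last has length at least $\nu\ln(2\nu)$.

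Indeed, [1] assumes that the optimal average cost $J_*(i)=\operatorname{Tr}P^i$ is at most $\nu$. Its dwell time is at least $\ln\kappa^*/(-\ln(1-\gamma^*))\ge\nu\ln(2\nu)$, where $\kappa^*=\sqrt{2\nu}$ and $\gamma^*=1/(2\kappa^{*2})$. (This is the decay rate of [1, Thm. 3]; the square is missing in [1, Thm. 4].) By Lemma 5 below, Condition D implies item 3 for $p\ge3\nu^2$, and we take $p$ this large whenever Condition D is used. We write $K^i=\Pi^iK^i$ for the stationary optimal gain of mode $i$.

Let $J_T^*$ be the least expected total cost when $\Theta_*$ is known. We consider two regrets:
$$\mathcal R_T=\mathbb E\,\mathcal C-J_T^*,\qquad R_T=\mathbb E\,\mathcal C-\sum_{t<T}J_*(\sigma(t)). \tag{3}$$
The first is the cost of not knowing the plant. The second uses the benchmark of [1]. Both charge the warm-up in full, and our lower bounds refer to this accounting.

## III. Preliminaries

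### A. The Riccati recursion

Put $Z_t=(I;K_t)$, $L_t=\Theta Z_t=A+BK_t$ and $G_t=R+B^\top P_{t+1}B$. Optimality in (2) gives
$$\Pi_t(RK_t+B^\top P_{t+1}L_t)=0,\qquad P_t=Q+K_t^\top RK_t+L_t^\top P_{t+1}L_t. \tag{4}$$
If all $P_t\preceq pI$, the second equation yields
$$\|Z_t\|^2\le p,\qquad \|L_tx\|_{P_{t+1}}^2\le(1-\tfrac1p)\|x\|_{P_t}^2,\qquad \|L_{s-1}\cdots L_t\|^2\le p(1-\tfrac1p)^{s-t}. \tag{5}$$

For the true plant, let $e_t=u_t-K_tx_t$. Completing the square gives
$$\mathbb E\big[c_t+\|x_{t+1}\|_{P_{t+1}}^2\,\big|\,\mathcal F_t\big]=\|x_t\|_{P_t}^2+\|e_t\|_{G_t}^2+\operatorname{Tr}P_{t+1}.$$
Hence $J_T^*=\sum_{t=1}^T\operatorname{Tr}P_t$, and every policy of finite expected cost satisfies
$$\mathcal R_T=\mathbb E\Big[\mathcal C^w+\|x_0\|_{P_0}^2+\sum_{t<T}\|e_t\|_{G_t}^2\Big]. \tag{6}$$

### B. System identification

Inactive inputs are recorded as zeros, which is the augmentation technique of [1]. All transitions $(z,x^+)$ observed so far, including those of the warm-up, then enter one regression:
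$$V=I+\sum zz^\top,\qquad \hat\Theta=\Big(\sum x^+z^\top\Big)V^{-1}. \tag{7}$$

### C. The exploration index

For $1\le t\le T$ let $\bar K_t=t^{-1}\sum_{s<t}K_s$, and define the $m\times m$ matrices
$$N_t=\sum_{s<t}\Pi_s,\qquad M_t=\sum_{s<t}(K_s-\bar K_t)(K_s-\bar K_t)^\top. \tag{8}$$
The diagonal matrix $N_t$ counts how long each actuator has been available. The matrix $M_t$ is the dispersion of the optimal gains.

**Definition 1.** The *exploration index* of $\Theta$ under the schedule is
$$\lambda_*(\Theta)=\min\{\lambda\ge1:\ N_t\preceq\lambda^2I+\lambda M_t\ \text{ for all }1\le t\le T\}. \tag{9}$$

We abbreviate $\lambda_*=\lambda_*(\Theta_*)$. Since $N_t\preceq TI$, every plant has $\lambda_*(\Theta)\le\sqrt T$.

## IV. Dispersion-Based Strategy

### A. Overview

The following heuristic explains (9). A warm-up of length $\lambda$ costs about $\lambda$ and supplies information $\lambda I$ about $B_*$. Optimal play adds information $M_t$ by time $t$. An error in an input direction $v$ then costs about $v^\top N_tv/v^\top(\lambda I+M_t)v$. The index is the smallest $\lambda$ for which this loss never exceeds the cost of the warm-up.

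Algorithm 1 therefore explores until its duration exceeds a multiple of the estimated index. Algorithm 2 then plays greedily and keeps learning, with no injected noise. Set
$$\ell=C_0(d+\ln T),\qquad \beta=d^3\ell^3,$$
where $C_0$ is a sufficiently large constant depending only on $\alpha,\vartheta,p,\sigma_\omega$. The constants $c,C$ do not depend on $C_0$.

> **Algorithm 1: Warm-up**
> 1. Apply $u=K^wx+\eta$, with $\eta$ uniform on $\{\pm1\}^m$ and independent of the past.
> 2. After $s=1,2,4,\dots$ steps, compute $\hat\Theta$ by (7) and its gains by (2).
> 3. Stop at the first such $s$ with $s\ge\beta\lambda_*(\hat\Theta)$, and set $T_0=s$.

> **Algorithm 2: Greedy control while switching.** For $t=0,\dots,T-1$:
> 1. If $t=0$, or if $\det V$ has more than doubled since the last update, recompute $\hat\Theta$.
> 2. Let $u_t=K_t(\hat\Theta)x_t$. If $\|(x_t;u_t)\|\le\ell$, apply $u_t$. Otherwise use Algorithm 3 from time $t$ onward.

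> **Algorithm 3: Safeguard.** Let $\mathcal K=\{\Theta:\|\Theta\|\le\vartheta,\ P_t(\Theta)\preceq pI\text{ for all }t\}$. In stage $k=1,2,\dots$:
> 1. Choose $\Theta^k$ in the compact set $\mathcal K$ to minimize $\sum_{j<k}\|x_{t_j+1}-\Theta z_{t_j}\|^2$.
> 2. Apply $u_t=K_t(\Theta^k)x_t$ until $\|x_{t+1}-\Theta^kz_t\|>2^k$. Call this time $t_k$ and begin the next stage at $t_k+1$.

### B. Main steps of the algorithms

*1) Warm-up duration.* The stopping test takes one backward Riccati pass and $T$ checks of positive semidefiniteness. Although it uses the estimated plant, it finds the true index up to a constant factor.

**Theorem 1.** Under Assumptions 1 and 2, $\beta\le T_0\le2\beta\sqrt T$ always holds. On an event $\mathcal E$ of probability at least $1-4e^{-\ell}$,
$$\beta\lambda_*/4\le T_0\le8\beta\lambda_*.$$

*2) Control design.* A switch triggers no update, because the gains in (2) already anticipate it. On $\mathcal E$ there are $O(d\ell)$ updates, so the strategy uses $T\cdot\mathrm{poly}(d,\log T)$ arithmetic operations.

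*3) Safeguard.* A bound in expectation must also cover the failure of $\mathcal E$. The usual fallback to $K^w$ is unavailable, since $K^w$ may need inactive actuators. Algorithm 3 replaces it. Its minimization is nonconvex, but it is never called on $\mathcal E$.

## V. Performance Analysis

### A. Stability Analysis

The function $\|x\|_{P_t}^2$ is a Lyapunov function across switches as well as within epochs. This is why no dwell time is needed.

**Theorem 2.** Under Assumptions 1 and 2, on $\mathcal E$ Algorithm 3 is never called, and
$$\|x_t\|\le\sqrt p\,\big(1-\tfrac1{4p}\big)^t\|x_0\|+4p^{3/2}\max_{1\le s\le T}\|\omega_s\|\le C\sqrt{d\ell}.$$
On every sample path, $\|z_t\|\le C^dW^C$ for all $t<T$, where $W$ is $\ell$ plus the largest noise norm of the whole run.

### B. Regret Bound Analysis

The next two theorems are the main result.

**Theorem 3.** Under Assumptions 1 and 2, for every schedule the strategy satisfies
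$$\mathcal R_T\le Cd^4\ell^3\lambda_*\le Cd^4\ell^3\sqrt T.$$
If Condition D holds, then also
$$R_T\le Cd^4\ell^3\lambda_*+Cn\,n_s.$$

**Theorem 4.** Let the noise be i.i.d. standard Gaussian, and let $\Theta_*$ and the schedule satisfy Assumption 2. There is a plant $\Theta'$ that satisfies Assumption 2 with constants $(\alpha,2\vartheta,2p)$ and
$$\|\Theta'-\Theta_*\|\le\lambda_*^{-1/2},\qquad \lambda_*/4\le\lambda_*(\Theta')\le4\lambda_*,$$
such that every policy, even one designed for this pair, has
$$\max\{\mathcal R_T(\Theta_*),\mathcal R_T(\Theta')\}\ge c\|A_*\|^2\lambda_*-C.$$

Tuned for $(\alpha,2\vartheta,2p)$, our strategy has regret $\tilde O(\lambda_*)$ on both plants. So whenever $A_*\ne0$, the local minimax regret is $\tilde\Theta(\lambda_*)$, up to an additive constant.

The term $n_s$ in Theorem 3 comes from the benchmark in $R_T$, which ignores switching transients. It is unavoidable even when the plant is known.

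**Proposition 1.** Let $A_*=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, $B_*=10I$ and $Q=R=I$, with the controllable modes $\{1\}$ and $\{2\}$. Every policy has $R_T\ge0.9\,n_s-4$ for every schedule.

Suppose further that the noise is Gaussian, Condition D holds with $\nu=4$, and $\tau_2\ge T/2$. Then every policy has $R_T\ge c(\sqrt T+n_s)-C$ on $\Theta_*$ or on the plant $\Theta'$ of Theorem 4.

Thus the worst-case order of $R_T$ is $\sqrt T+n_s$, in place of the bound $n_s\sqrt T$ of [1, Thm. 5].

### C. Dependence on the Schedule

Fix a family $\mathcal M$ of at least two nonempty stabilizable modes. Call the system *separating* if $K^i-K^{i'}$ has rank $|i\cup i'|$ for all distinct $i,i'\in\mathcal M$. This forces $A_*\ne0$.

Let $\mu_t$ be the number of steps before $t$ spent outside the mode most used before $t$. With $t/0=\infty$, define
$$\Lambda(\sigma)=\max_{1\le t\le T}\min\{\sqrt t,\ t/\mu_t\}.$$

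**Theorem 5.**

(a) Suppose that $|i\cup i'|\le n$ for all $i,i'\in\mathcal M$, as is the case when $m\le n$. Then Lebesgue-almost every $(A_*,B_*,Q,R)$ with $Q,R\succ0$ and stabilizable modes is separating.

(b) For a separating system there are $h_0,c',C'>0$, independent of $T$ and $\sigma$, such that
$$c'\Lambda(\sigma)\le\lambda_*\le C'\Lambda(\sigma)$$
for every schedule in $\mathcal M$ whose epochs, except possibly the last, have length at least $h_0$.

## VI. Modifications for the FTC and MTD Scenarios

In these applications $\sigma(t)$ may depend on the past and is revealed only at time $t$, so (2) cannot be computed. The worst-case rate $\sqrt T+n_s$ survives, by an explore-then-commit argument in the style of [7].

**Proposition 2.** Suppose that Assumption 1 and items 1 and 2 of Assumption 2 hold. Let $\sigma(t)$ be $\mathcal F_t$-measurable, and let every realization satisfy Condition D and have at most $n_s$ epochs. Run the warm-up for $\lceil\beta\sqrt T\rceil$ steps, freeze $\hat\Theta$, and apply $u_t=K^{\sigma(t)}(\hat\Theta)x_t$. With probability at least $1-4e^{-\ell}$ over the warm-up,
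$$\mathbb E\Big[\mathcal C-\sum_{t<T}J_*(\sigma(t))\ \Big|\ \text{warm-up}\Big]\le Cd\ell\,(\beta\sqrt T+n_s).$$

## VII. Examples

For a separating system and epochs of length at least $h_0$, Theorems 3–5 give optimal regret $\mathcal R_T=\tilde\Theta(\Lambda(\sigma))$.

*Evenly spaced switches.* Let all epochs have length $h=T/n_s$. Then $\mu_h=0$, and $\mu_t\ge h\lfloor t/(2h)\rfloor\ge t/4$ for $t\ge2h$. Hence $\sqrt h\le\Lambda\le\max\{\sqrt{2h},4\}$, and the optimal regret is $\tilde\Theta(\sqrt{T/n_s})$. It decreases with $n_s$ and is polylogarithmic when $h$ is bounded.

*One change of mode.* If the mode changes once, at a time $h\le T/2$, then $\mu_t=\min\{h,t-h\}$ for $t>h$. So $\Lambda$ is of order $\max\{\sqrt h,\min\{\sqrt T,T/h\}\}$. A change at $h=T^{2/3}$ lowers the regret to $\tilde\Theta(T^{1/3})$.

*The best placement of $n_s$ epochs.* Since $\mu_{\tau_{k+1}}\le\tau_k$, we have $\tau_{k+1}\le\max\{\Lambda^2,\Lambda\tau_k\}$. By induction $\tau_{k+1}\le\Lambda^{k+1}$, so $\Lambda\ge T^{1/(n_s+1)}$.

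Conversely, take an integer $r\ge\max\{2,\sqrt{h_0}\}$ and $\tau_k=r^k$ for $2\le k\le n_s+1$. If $k\ge2$ and $2r^k\le t\le2r^{k+1}$, epochs $k-1$ and $k$ have each lasted at least $r^k/2$ steps by time $t$. Hence $t/\mu_t\le4r$, and $\Lambda\le4r$. The most favorable schedule therefore has regret $\tilde\Theta(T^{1/(n_s+1)})$.

## VIII. Summary and Conclusion

The cost of learning under a prescribed actuator schedule is governed by the index (9). It is at most of order $\sqrt T$ up to logarithms, however often the system switches, and it is often much smaller. A warm-up that estimates its own required length, followed by greedy control, attains it. Our upper and lower bounds differ by a factor of order $d^4(d+\ln T)^3/\|A_*\|^2$, which we have not optimized. For unannounced switches we obtain only the worst-case rate.

## Appendix I. Further Analysis

The constant $C_0$ is chosen last. Since $\ell\ge C_0d$, we may use inequalities such as $Cd\ell\le\ell^2$ and $3\beta T\le e^\ell$.

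### A. Technical Lemmas

Lemmas 1, 2, 3 and 5 are proved in Appendix II. Put
$$\rho=1-\tfrac1{2p},\qquad \bar\Pi_t=\operatorname{diag}(I_n,\Pi_t),\qquad \bar N_t=\sum_{s<t}\bar\Pi_s,\qquad F_t=\sum_{s<t}Z_sZ_s^\top.$$

We first record some identities. By (4), every $K=\Pi_tK$ satisfies
$$P_t=Q+K^\top RK_t+(A+BK)^\top P_{t+1}L_t. \tag{10}$$
Taking $K=0$, and then using (4) and $A=L_t-BK_t$, we get
$$A^\top P_{t+1}L_t=P_t-Q\succeq K_t^\top K_t+L_t^\top L_t\succeq\frac{A^\top A}{1+\|B\|^2}. \tag{11}$$

Now let $\Theta'=\Theta+\Delta$ with $\Delta=(\Delta_A\;\Delta_B)$. Primes refer to $\Theta'$, and we write $\delta P_t=P_t'-P_t$ and $\delta K_t=K_t'-K_t$. Apply (10) to $\Theta'$ with $K=K_t$, transpose, and subtract (10) for $\Theta$ with $K=K_t'$. This gives
$$\delta P_t=L_t'^\top\delta P_{t+1}L_t+L_t'^\top P_{t+1}'\Delta Z_t+(\Delta Z_t')^\top P_{t+1}L_t. \tag{12}$$
Subtracting the first equations in (4) for the two plants, and using $L_t'=L_t+\Delta Z_t+B'\delta K_t$, gives
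$$\Pi_tG_t'\,\delta K_t=-\Pi_t\big(\Delta_B^\top P_{t+1}L_t+B'^\top\delta P_{t+1}L_t+B'^\top P_{t+1}'\Delta Z_t\big). \tag{13}$$
The left side has norm at least $\|\delta K_t\|$, because $G_t'\succeq I$ and $\delta K_t=\Pi_t\delta K_t$. Neither identity uses the terminal values.

**Lemma 1.** Let $\Theta$ satisfy items 1 and 3 of Assumption 2, and let $\|\Delta\|\le\epsilon_0:=1/(6p^{3/2})$. Then $\Theta'$ satisfies them with constants $(\alpha,2\vartheta,2p)$, and likewise item 2 if $\Theta$ does. Moreover,
$$\|\delta P_t\|^2\le C\sum_{s=t}^{T-1}\rho^{s-t}\big(\|\Delta Z_s\|^2+\|\Delta Z_s'\|^2\big),$$
$$\|\delta K_t\|^2\le C\sum_{s=t}^{T-1}\rho^{s-t}\|\Delta\bar\Pi_s\|^2\le C\|\Delta\|^2.$$

The next lemma is the reason the index can be estimated at a cost comparable to its value.

**Lemma 2.**

(a) For any two plants, if $\lambda\ge\lambda_*(\Theta)$ and $\max_t\|\delta K_t\|^2\le1/(4\lambda)$, then $\lambda_*(\Theta')\le4\lambda$.

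(b) For the true plant, $I+\bar N_t\preceq C\lambda_*(\lambda_*I+F_t)$ for $0\le t\le T$.

**Lemma 3.** Let $y_k=a_k+H_k\zeta_k\in\mathbb R^d$ for $k\ge1$, where $a_k$ is predictable and $H_k$ is deterministic with $\|H_k\|\le C$. Let $\zeta_k$ be adapted. Conditionally on the past, suppose it has mean zero, covariance $I$ and $\mathbb E\|\zeta_k\|^4\le Cd^2$. With probability at least $1-e^{-\ell}$,
$$\sum_{k\le t}y_ky_k^\top\succeq\frac12\sum_{k\le t}H_kH_k^\top-Cd^3\ell\,I$$
for every $t\le e^\ell$ such that $\max_{k\le t}\|y_k\|\le e^\ell$.

**Lemma 4** ([18, Thm. 2]). Consider a scalar linear regression with parameter $\theta_*$, predictable regressors, conditionally $\sigma_\omega$-sub-Gaussian noise and regularizer $I$. With probability at least $1-\delta$, at all times,
$$\|\hat\theta-\theta_*\|_V\le\sigma_\omega\sqrt{\ln\det V+2\ln(1/\delta)}+\|\theta_*\|.$$

**Lemma 5.**

(a) Condition D implies $P_t\preceq3\nu^2I$.

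(b) Suppose $\|\Theta\|\le\vartheta$ and $P_t,P^i\preceq pI$ for all $t$ and all modes in use. If $t\in[\tau_k,\tau_{k+1})$ and $\sigma(t)=i$, then
$$\|P_{t+1}-P^i\|+\|K_t-K^i\|\le C\rho^{\tau_{k+1}-t}.$$
Consequently $|R_T-\mathcal R_T|\le Cn\,n_s$.

### B. Warm-Up Duration

**Proof of Theorem 1.** The deterministic bounds follow from $1\le\lambda_*(\hat\Theta)\le\sqrt T$. In particular, the whole run lasts at most $3\beta T\le e^\ell$ steps.

Let $\mathcal E$ be the intersection of the following four events. Each has probability at least $1-e^{-\ell}$.

- **(E1)** All noise vectors of the run satisfy $\|\omega\|^2\le Cd\ell$. This follows from a union bound over times and components.
- **(E2)** The bound of Lemma 4 holds for every row of $\Theta_*$, with $\delta=e^{-\ell}/n$.
- **(E3)** The conclusion of Lemma 3 holds for the regressors that the warm-up would produce if it never stopped. Here $\zeta=(\omega;\eta)$ and $H=\begin{pmatrix}I&0\\K^w&I\end{pmatrix}$, so $\|H\|,\|H^{-1}\|\le1+\sqrt p$.
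- **(E4)** The conclusion of Lemma 3 holds for $y_s=Z_sx_s$, $1\le s<T$, with $\zeta_s=\omega_s$ and $H_s=Z_s(\Theta_*)$.

While all past regressors have norm at most $\ell$, we have $\ln\det V\le Cd\ell$. Then (E2) gives
$$\|(\hat\Theta-\Theta_*)V^{1/2}\|_F^2\le Cd^2\ell. \tag{14}$$
By item 2 of Assumption 2, the warm-up states obey
$$\|x^w_{k+1}\|_{P^w}\le\rho\|x^w_k\|_{P^w}+C(\sqrt m+\|\omega^w_{k+1}\|),\qquad x_0^w=0. \tag{15}$$
So on $\mathcal E$ all warm-up regressors, and $x_0$, have squared norm at most $Cd\ell\le\ell^2$.

After $s$ steps, with $\beta\le s\le T_0$, (E3) gives $V\succeq(c(s-1)-Cd^3\ell)I$. Together with (14) and Lemma 1, this yields
$$V\succeq csI,\qquad \|\hat\Theta-\Theta_*\|^2\le\frac{Cd^2\ell}{s}\le\epsilon_0^2,\qquad \max_t\|K_t(\hat\Theta)-K_t\|^2\le\frac{\beta}{4s}. \tag{16}$$

At $s=T_0$, apply Lemma 2(a) from $\hat\Theta$ to $\Theta_*$ with $\lambda=T_0/\beta$. It gives $\lambda_*\le4T_0/\beta$.

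Conversely, let $s\le8\beta\lambda_*$ be the first power of two with $s\ge4\beta\lambda_*$. If the warm-up reaches $s$, then Lemma 2(a) with $\lambda=\lambda_*$ gives $\lambda_*(\hat\Theta)\le4\lambda_*\le s/\beta$, so it stops. ∎

### C. Stability Analysis

**Proof of Theorem 2.** *First statement.* Let $V_t$ be the matrix (7) at time $t$, and let $\hat\Theta_t=\Theta_*+\Delta_t$ be the estimate in use. Work on $\mathcal E$, and suppose Algorithm 3 has not been called before time $t$.

If the last update was at time $r$, the eigenvalues of $V_r^{-1/2}V_tV_r^{-1/2}$ are at least 1 and have product at most 2. Hence $V_t\preceq2V_r$. By (14), (16) and Lemma 1,
$$\|\Delta_tV_t^{1/2}\|_F^2\le Cd^2\ell,\qquad \|K_t(\hat\Theta_t)-K_t\|^2\le C\|\Delta_t\|^2\le\frac{Cd^2\ell}{T_0}\le\frac C{\ell^2}. \tag{17}$$
The same holds at all earlier times. For large $C_0$, (5) therefore gives
$$\|x_{s+1}\|_{P_{s+1}}\le\big(1-\tfrac1{4p}\big)\|x_s\|_{P_s}+\sqrt p\,\|\omega_{s+1}\|\qquad(s<t).$$
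This is the stated bound on $x_t$. The proposed regressor then has squared norm at most $Cd\ell\le\ell^2$, so Algorithm 3 is not called at time $t$. Induction completes the argument.

*Second statement.* Before Algorithm 3 is called, $\|z_t\|\le\ell\le W$. It starts from a state of norm at most $CW$, by (1) or (15).

Within stage $k$, for $t<t_k$, the state follows the optimal closed loop of $\Theta^k\in\mathcal K$ with a disturbance of norm at most $2^k$. By (5), $\|z_t\|\le C(\|x_{\rm start}\|+2^k)$ for $t\le t_k$. The next stage starts at norm at most $\vartheta\|z_{t_k}\|+W$. Hence $\|z_t\|\le C_1^kW$ in stage $k$, for a constant $C_1\ge2$.

It remains to count the stages. Let $U_k=I+\sum_{j<k}z_{t_j}z_{t_j}^\top$. Since $\Theta_*\in\mathcal K$, the choice of $\Theta^k$ gives $\sum_{j<k}\|(\Theta^k-\Theta_*)z_{t_j}\|^2\le4kW^2$. Thus $\|(\Theta^k-\Theta_*)U_k^{1/2}\|^2\le CkW^2$.

If stage $k$ ends, then $2^k<\|(\Theta^k-\Theta_*)z_{t_k}\|+W$, and so
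$$4^k\le CkW^2\big(1+\|z_{t_k}\|^2_{U_k^{-1}}\big)=CkW^2\,\frac{\det U_{k+1}}{\det U_k}.$$
If $k\ge d$ stages end, multiplying these inequalities gives
$$2^{k(k+1)}\le(CkW^2)^k\,(2kC_1^{2k}W^2)^d.$$
Taking $k$th roots, $2^k\le Ck^2W^4C_1^{2d}$. Hence $k\le C(d+\ln W)$, and $\|z_t\|\le C^dW^C$. ∎

### D. Regret Bound Analysis

**Proof of Theorem 3.** The expected cost is finite by Theorem 2, so we may bound the terms of (6).

*Step 1: the warm-up.* By (15) and Young's convolution inequality,
$$\mathcal C^w+\|x_0\|_{P_0}^2\le C\sum_{k=1}^{T_0}(m+\|\omega_k^w\|^2).$$
By optional stopping, the expectation is at most $Cd\,\mathbb ET_0$. Theorem 1 gives $\mathbb ET_0\le8\beta\lambda_*+8\beta\sqrt Te^{-\ell}\le9\beta\lambda_*$. These terms therefore contribute at most $Cd^4\ell^3\lambda_*$.

*Step 2: greedy play keeps the free excitation.* Work on $\mathcal E$. We have $z_s=Z_sx_s+\bar e_s$, where $\bar e_s=(0;e_s)$ lies in the range of $\bar\Pi_s$. By (17), Theorem 2 and $T_0\ge\beta\lambda_*/4$,
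$$\|e_s\|^2\le\frac{Cd^3\ell^2}{T_0}\le\frac{C}{\ell\lambda_*}.$$
Also $z_sz_s^\top\succeq\frac12Z_sx_sx_s^\top Z_s^\top-\|e_s\|^2\bar\Pi_s$. Summing over $s<t$ and using (E4) and (16),
$$V_t\succeq(cT_0-Cd^3\ell)I+\tfrac14F_t-\frac{C}{\ell\lambda_*}\bar N_t\succeq\tfrac14(\lambda_*I+F_t)-\frac{C}{\ell\lambda_*}\bar N_t.$$
By Lemma 2(b), for large $C_0$ this gives
$$V_t\succeq\frac c{\lambda_*}(I+\bar N_t). \tag{18}$$

*Step 3: summing the gain errors.* The matrix $\bar N_t$ is diagonal. By (17) and (18), column $j$ of $\Delta_t$ has squared norm at most $Cd^2\ell\lambda_*/(1+(\bar N_t)_{jj})$. For $s\ge t$ we have $1+(\bar N_s)_{jj}\le(1+s-t)(1+(\bar N_t)_{jj})$. Lemma 1 then gives
$$\sum_{t<T}\|K_t(\hat\Theta_t)-K_t\|^2\le Cd^2\ell\lambda_*\sum_{h\ge0}(1+h)\rho^h\sum_{j=1}^d\sum_{s<T}\frac{(\bar\Pi_s)_{jj}}{1+(\bar N_s)_{jj}}.$$
Each innermost sum is harmonic, so it is at most $1+\ln T\le\ell$. Since $\|x_t\|^2\le Cd\ell$ and $\|G_t\|\le C$, on $\mathcal E$ we obtain
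$$\sum_{t<T}\|e_t\|_{G_t}^2\le Cd^4\ell^3\lambda_*.$$

*Step 4: the failure event.* By Theorem 2, $\sum_t\|e_t\|_{G_t}^2\le TC^dW^C$ on every path. A union bound gives $\mathbb P(\max\|\omega\|^2>Cd(\ell+r))\le e^{-r}$ for $r\ge0$. So for any fixed $q$, $\mathbb EW^q$ is at most a constant times $\ell^q$. By Cauchy–Schwarz, the complement of $\mathcal E$ contributes at most $TC^d\ell^Ce^{-\ell/2}\le1$.

This proves the bound on $\mathcal R_T$. The bound on $R_T$ follows from Lemma 5. ∎

### E. The Lower Bound

**Proof of Theorem 4.** Write $\Theta=\Theta_*$ and $\lambda=\lambda_*$. Regret is nonnegative by (6), so if $\lambda=1$ or $A=0$ we may take $\Theta'=\Theta$.

Otherwise, minimality in (9) gives a time $t_*$ and a unit vector $v$ with
$$\mathsf N=\lambda^2+\lambda\mathsf M,\qquad\text{where }\ \mathsf N=v^\top N_{t_*}v,\quad \mathsf M=v^\top M_{t_*}v.$$
Choose unit vectors $\xi,y$ with $Ay=\|A\|\xi$. For a small constant $c_0$, set
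$$\phi=(-\bar K_{t_*}^\top v;\,v),\qquad \epsilon^2=c_0\lambda/\mathsf N,\qquad \Delta=\epsilon\,\xi\phi^\top,\qquad \Theta'=\Theta+\Delta.$$
Then $\|\phi\|^2\le1+p$, and
$$\epsilon^2\le c_0/\lambda,\qquad \sum_{t<t_*}\|\Delta Z_t\|^2=\epsilon^2\mathsf M\le c_0. \tag{19}$$

For small $c_0$ we have $\|\Delta\|\le\min\{\epsilon_0,\lambda^{-1/2}\}$. Lemma 1 gives Assumption 2 for $\Theta'$ and $\|\delta K_t\|^2\le1/(16\lambda)$. Lemma 2(a) gives first $\lambda_*(\Theta')\le4\lambda$ and then, with the plants exchanged, $\lambda\le4\lambda_*(\Theta')$.

*Step 1: the plants need different gains.* Let $S=\sum_{t<t_*}\|\delta K_t\|^2$. We have $\Delta Z_s'=\Delta Z_s+\Delta_B\delta K_s$ and $\|\Delta_B\|=\epsilon$. Lemma 1 and (19) yield
$$\sum_{t<t_*}\|\delta P_{t+1}\|^2\le C(\epsilon^2\mathsf M+\epsilon^2S+\epsilon^2)\le C(1+S),$$
where the term $\epsilon^2$ accounts for the geometrically weighted times $s\ge t_*$.

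By (11), $\xi^\top P_{t+1}L_ty\ge\|A\|/(1+\vartheta^2)$. Hence (13) gives
$$\frac{\epsilon\|A\|\,\|\Pi_tv\|}{1+\vartheta^2}\le\|\Pi_t\Delta_B^\top P_{t+1}L_t\|\le C\big(\|\delta K_t\|+\|\delta P_{t+1}\|+\|\Delta Z_t\|\big).$$
Square and sum over $t<t_*$. Since $\epsilon^2\mathsf N=c_0\lambda$,
$$1+S\ge c\,c_0\|A\|^2\lambda. \tag{20}$$

*Step 2: a good policy cannot tell them apart.* We may assume $\mathcal R_T(\Theta)\le\lambda$ and $\mathcal R_T(\Theta')<\infty$, since otherwise the claim holds with $c\le\vartheta^{-2}$.

Let $\mathbb P$ and $\mathbb P'$ be the laws, under the two plants, of the history up to and including $u_{t_*-1}$. The chain rule for Gaussian transitions gives
$$\mathrm{KL}(\mathbb P\|\mathbb P')\le\frac{\epsilon^2}2\,\mathbb E\Big[\|\phi\|^2\mathcal C^w+\sum_{t<t_*}(\phi^\top Z_tx_t+v^\top e_t)^2\Big].$$
For unbounded $T_0$, this follows by truncating the history and passing to the limit.

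Split $x_t=x_t^\circ+\tilde x_t$, where
$$x^\circ_{t+1}=L_tx_t^\circ+\omega_{t+1},\quad x_0^\circ=0,\qquad \tilde x_{t+1}=L_t\tilde x_t+Be_t,\quad\tilde x_0=x_0.$$
By (5), $\mathbb E\,x_t^\circ x_t^{\circ\top}\preceq p^2I$ and $\sum_t\|\tilde x_t\|^2\le C(\|x_0\|^2+\sum_t\|e_t\|^2)$. With (6) and (19),
$$\mathrm{KL}(\mathbb P\|\mathbb P')\le C\epsilon^2(\mathsf M+\mathcal R_T(\Theta))\le2Cc_0.$$
Fix $c_0$ so that this is at most $1/50$. By Pinsker's inequality, the total variation distance is at most $0.1$.

*Step 3: conclusion.* Fix $1\le t<t_*$. Given the past, $x_t$ is Gaussian with covariance $I$. Projecting on a top right singular vector of $\delta K_t$ shows that the event $\{\|\delta K_tx_t\|\ge\frac12\|\delta K_t\|\}$ has $\mathbb P$-probability at least $1-1/\sqrt{2\pi}>0.6$. Its measure under $\min(\mathbb P,\mathbb P')$ is therefore at least $1/2$. On this event,
$$\|u_t-K_tx_t\|^2+\|u_t-K_t'x_t\|^2\ge\tfrac18\|\delta K_t\|^2.$$
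Integrate against $\min(\mathbb P,\mathbb P')$, sum over $t$, and use (6) for both plants. This gives $\mathcal R_T(\Theta)+\mathcal R_T(\Theta')\ge(S-1)/16$. Now apply (20). ∎

### F. Generic Systems

We use the variational form of (8):
$$v^\top M_tv=\min_{y\in\mathbb R^n}\sum_{s<t}\|K_s^\top v-y\|^2. \tag{21}$$

**Proof of Theorem 5(a).** Fix distinct modes $i,i'$, labeled so that actuator 1 lies in $i'\setminus i$. The set of $(A,B,Q,R)$ with $Q,R\succ0$ and both modes stabilizable is open. It is connected, because scaling $A$ down to zero preserves stabilizability.

On this set the stabilizing Riccati solutions are real analytic. This follows from the implicit function theorem, since the derivative $X\mapsto X-L^\top XL$ of the Riccati equation is invertible for stable $L$. So the Gram determinant of the rows of $K^i-K^{i'}$ indexed by $i\cup i'$ is analytic. A nonzero analytic function has a null zero set, so it suffices to find one point where these rows are independent.

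Take $Q=I$, $R=I$, and $A$ diagonal with distinct entries in $(0,1)$. Let the columns of $B$ be $b_1=(1,\dots,1)^\top$ and $b_j=\epsilon\tilde b_j$ for $j>1$. By (4) and (11),
$$K^i=-\Pi^iB^\top Y^i,\qquad Y^i=A^{-\top}(P^i-I),$$
and $Y^i$ is invertible. The same holds for $i'$.

At $\epsilon=0$, the matrix $P^i$ is the diagonal cost matrix of the uncontrolled plant, and $P^i\succeq P^{i'}$. If $x^\top(P^i-P^{i'})x=0$, then the zero input is optimal from $x$ in mode $i'$. Differentiating the cost in the input at time $s$ gives $b_1^\top P^iA^{s+1}x=0$ for all $s\ge0$. This Vandermonde system forces $x=0$. So $Y^{i'}-Y^i$ is also invertible at $\epsilon=0$.

Row $j$ of $K^i-K^{i'}$ is $b_j^\top(1_{j\in i'}Y^{i'}-1_{j\in i}Y^i)$. Divide the rows $j\ne1$ by $\epsilon$ and let $\epsilon\to0$. Row 1 has a nonzero limit that does not depend on the $\tilde b_j$. Each other row in $i\cup i'$ tends to $\tilde b_j^\top$ times an invertible matrix that does not depend on them either. Since $|i\cup i'|\le n$, we can choose the $\tilde b_j$ to make these limits independent. The rows are then independent for small $\epsilon>0$. ∎

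**Proof of Theorem 5(b).** In this proof, constants may depend on the whole system, but not on $T$, $\sigma$ or $h_0$. Take $h_0\ge\nu\ln(2\nu)$ with $\nu=\max_i\|P^i\|$, so that Lemma 5 applies.

Fix $t$. Let $a_i$ be the time spent in mode $i$ before $t$, and let $r_i$ be the number of its epochs begun before $t$. By Lemma 5(b),
$$\sum_{s<t:\ \sigma(s)=i}\|(K_s-K^i)^\top v\|^2\le Cr_i\|\Pi^iv\|^2. \tag{22}$$

*Lower bound.* Let $i$ be the most used mode, and let $v$ be the coordinate vector of one of its actuators. Then $v^\top N_tv\ge t/|\mathcal M|$ and $r_i\le\mu_t+1$. Taking $y=K^{i\top}v$ in (21) and using (22) gives $v^\top M_tv\le C(\mu_t+1)$. So (9) gives $t\le C(\lambda_*^2+\lambda_*\mu_t)$, and $\lambda_*\ge c\min\{\sqrt t,t/\mu_t\}$.

*Upper bound.* Separation gives $g>0$ such that $\|(K^i-K^{i'})^\top v\|^2\ge g(\|\Pi^iv\|^2+\|\Pi^{i'}v\|^2)$ for $i\ne i'$. With $q_i=a_i(t-a_i)/t$,
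$$\min_y\sum_ia_i\|K^{i\top}v-y\|^2=\frac1t\sum_{\{i,i'\}}a_ia_{i'}\|(K^i-K^{i'})^\top v\|^2\ge g\sum_iq_i\|\Pi^iv\|^2.$$
By (21) and (22),
$$v^\top M_tv\ge\sum_i\big(\tfrac g2q_i-Cr_i\big)\|\Pi^iv\|^2.$$

Before time $t$ there are at least $r_i-1$ complete epochs in mode $i$, and as many outside it. Thus $r_i-1\le\min\{a_i,t-a_i\}/h_0\le2q_i/h_0$. For large $h_0$, each coefficient above is therefore at least $gq_i/4-C$.

Since $q_i\ge a_i\mu_t/t$ and $N_t=\sum_ia_i\Pi^i$, we obtain $(\mu_t/t)N_t\preceq C'(M_t+I)$ with $C'\ge1$. The constraint in (9) at time $t$ thus holds for $\lambda\ge C't/\mu_t$. It also holds for $\lambda\ge\sqrt t$, so $\lambda_*\le C'\Lambda(\sigma)$. ∎

## Appendix II. Supplementary Proofs

**Proof of Lemma 1.** We show $P_t'\preceq2P_t$ by backward induction. Put $D=\Delta Z_t$, so that $\|D\|\le1/(6p)$. Also $\|P_{t+1}L_t\|\le p$. Using the gain $K_t$ in (2) for $\Theta'$,
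$$P_t'\preceq Q+K_t^\top RK_t+2L_t^\top P_{t+1}L_t+\big(4p\|D\|+2p\|D\|^2\big)I\preceq2P_t,$$
because the last bracket is less than 1 and $Q\succeq I$. The same computation shows that $2P^w$ serves in item 2 for $\Theta'$. Clearly $\|\Theta'\|\le2\vartheta$.

By (5) for both plants, $\|L'_{s-1}\cdots L'_t\|\,\|L_{s-1}\cdots L_t\|\le2p\rho^{s-t}$. Unrolling (12) from $\delta P_T=0$ and applying Cauchy–Schwarz gives the bound on $\delta P_t$.

Each of $\|\Delta Z_s\|$, $\|\Delta Z_s'\|$ and $\|\Pi_s\Delta_B^\top\|$ is at most $C\|\Delta\bar\Pi_s\|$. So (13) gives the bound on $\delta K_t$. ∎

**Proof of Lemma 2.** (a) We have $\|\delta K_s^\top v\|^2\le\|\Pi_sv\|^2/(4\lambda)$. By (21), $M_t\preceq2M_t'+N_t/(2\lambda)$. Substituting this in $N_t\preceq\lambda^2I+\lambda M_t$ gives $N_t\preceq2\lambda^2I+4\lambda M_t'$. Hence $4\lambda$ is feasible in (9) for $\Theta'$.

(b) The case $t=0$ is trivial. For $t\ge1$ and $\phi=(y;v)$, (21) gives
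$$\phi^\top F_t\phi=\sum_{s<t}\|y+K_s^\top v\|^2\ge v^\top M_tv.$$
Since $\|K_s^\top v\|^2\le p\|\Pi_sv\|^2$, we also have $t\|y\|^2\le2\phi^\top F_t\phi+2p\,v^\top N_tv$. Therefore
$$\phi^\top\bar N_t\phi=t\|y\|^2+v^\top N_tv\le2\phi^\top F_t\phi+(2p+1)\big(\lambda_*^2\|v\|^2+\lambda_*\phi^\top F_t\phi\big).$$
The claim follows because $\lambda_*\ge1$. ∎

**Proof of Lemma 3.** Fix a unit vector $\phi$. Put $Y_k=\phi^\top y_k$, $g_k=\|H_k^\top\phi\|$ and $s_k^2=(\phi^\top a_k)^2+g_k^2$. Conditionally on the past, $\mathbb EY_k^2=s_k^2$ and $\mathbb EY_k^4\le Cd^2s_k^4$.

Let $\tilde Y_k=g_kY_k/s_k$, or $0$ if $g_k=0$, so that $|\tilde Y_k|\le|Y_k|$. For $\theta=c/d^2$ with $c$ small, again conditionally on the past,
$$\mathbb Ee^{-\theta Y_k^2}\le\mathbb Ee^{-\theta\tilde Y_k^2}\le1-\theta g_k^2+C\theta^2d^2g_k^4\le e^{-\theta g_k^2/2}.$$
So $\exp\big(\theta\sum_{k\le t}(g_k^2/2-Y_k^2)\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-5d\ell}$,
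$$\sum_{k\le t}Y_k^2\ge\frac12\sum_{k\le t}g_k^2-\frac{5d\ell}\theta\qquad\text{for all }t.$$

Take a union bound over an $e^{-3\ell}$-net of the unit sphere with at most $e^{4d\ell}$ points. For the times $t$ in the statement, the matrix $\sum_{k\le t}(y_ky_k^\top-\frac12H_kH_k^\top)$ has norm at most $Ce^{3\ell}$. Passing from the net to the sphere therefore costs only a constant. ∎

**Proof of Lemma 5.** (a) The quantity $\|x\|_{P_t}^2$ is the least noiseless cost from state $x$ at time $t$. We bound it by using the stationary gain of the current mode.

Each epoch, or part of one, then costs at most $\nu$ times the squared norm of its initial state. This includes the terminal cost, since $Q\preceq P^i$. Over $h$ steps in one mode, the squared norm is multiplied by at most $\nu e^{-h/\nu}$. This factor is at most $\nu$ for the first, partial epoch, and at most $1/2$ for each later epoch but the last. The total cost is at most $(\nu+2\nu^2)\|x\|^2$.

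(b) Within an epoch, both $P_t$ and the constant $P^i$ solve (2). Apply (12) and (13) to this pair with $\Delta=0$, and use (5). This gives the geometric bound. Finally,
$$R_T-\mathcal R_T=\sum_{t<T}\operatorname{Tr}(P_{t+1}-P^{\sigma(t)}),$$
and each epoch contributes at most $Cn$ in absolute value. ∎

**Proof of Proposition 1.** Let $f(q)=1+q/(1+100q)$. On $[1,\infty)$ it takes values in $[1,1.01]$ and is $10^{-4}$-Lipschitz.

By (2), $P_t=\operatorname{diag}(w_t,y_t)$ in mode $\{1\}$ and $P_t=\operatorname{diag}(y_t,w_t)$ in mode $\{2\}$. Here $(y_{T-1},w_{T-1})=(f(1),2)$ and
$$(y_t,w_t)=\begin{cases}(f(w_{t+1}),\,1+y_{t+1})&\text{if }\sigma(t)=\sigma(t+1),\\ (f(y_{t+1}),\,1+w_{t+1})&\text{otherwise.}\end{cases}$$
Both modes have $J_*=1+2\bar y$, where $\bar y=f(1+\bar y)$. Since $w_{t+1}\ge2\ge y_{t+1}+0.99$, for $t\le T-2$ we get
$$\operatorname{Tr}P_t-J_*\ge(y_t-\bar y)+(y_{t+1}-\bar y)+0.99\cdot1_{\sigma(t)\ne\sigma(t+1)}.$$

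We always have $|y_t-\bar y|\le0.01$. If $t$ and $t+2$ lie in one epoch, then $|y_t-\bar y|\le10^{-4}|y_{t+2}-\bar y|$. Hence $\sum_t|y_t-\bar y|\le0.021\,n_s$. The times $T-1$ and $T$ together contribute at least $-1.04$. Therefore
$$R_T\ge\sum_{t=1}^T(\operatorname{Tr}P_t-J_*)\ge0.99(n_s-2)-0.042\,n_s-1.04\ge0.9\,n_s-4.$$

For the second claim, Assumption 2 holds with $K^w=-A_*/10$. Lemma 5(b) and (21) give $M_{\tau_2}\preceq CI$, while $\|N_{\tau_2}\|\ge T/2$. Thus $\lambda_*\ge c\sqrt T$.

Lemma 1, applied to constant schedules of growing length, gives $P^i(\Theta')\preceq2pI$. So Lemma 5(b) applies to both plants, and Theorem 4 gives $R_T\ge c\sqrt T-Cn_s$ on one of them. A suitable convex combination of this bound and the first claim completes the proof. ∎

**Proof of Proposition 2.** By (15) and (16), with the stated probability the warm-up ends with
$$\mathcal C^w\le Cd\ell T_0,\qquad \|x_0\|^2\le Cd\ell,\qquad \|\hat\Theta-\Theta_*\|^2\le Cd^2\ell/T_0.$$
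Condition on such a warm-up. Lemma 1, applied to constant schedules of growing length, shows that $K^i(\hat\Theta)$ exists for each admissible mode and that $\|K^i(\hat\Theta)-K^i\|^2\le Cd^2\ell/T_0$.

Since $\sqrt{1-1/\nu}<e^{-1/(2\nu)}$, for large $C_0$ each closed loop contracts the norm $\|\cdot\|_{P^i}$ by the factor $e^{-1/(2\nu)}$. The transition matrix of every epoch but the last then has norm at most $\sqrt\nu\,(2\nu)^{-1/2}=2^{-1/2}$. Hence $\max_t\|x_t\|\le C(\|x_0\|+\max_t\|\omega_t\|)$, and $\mathbb E\max_t\|x_t\|^2\le Cd\ell$.

With $i=\sigma(t)$, completing the square gives
$$c_t-J_*(i)=\|x_t\|_{P^i}^2-\mathbb E\big[\|x_{t+1}\|_{P^i}^2\,\big|\,\mathcal F_t\big]+\|u_t-K^ix_t\|_{R+B_*^\top P^iB_*}^2.$$
In expectation, the first two terms telescope within each epoch and absorb the terminal cost. The conditional regret is thus at most $Cd\ell\,(T_0+n_s+d^2\ell\,T/T_0)$, which gives the claim. ∎
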